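# The Critical Rate in the Functional Central Limit Theorem for Reduction to Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a statistic estimates the primitive of an unknown function of smoothness $s$, and that its normalised error can be coupled with a Wiener process to within $\rho_n$ in the supremum norm. For Sobolev balls, and for Hölder balls with $s\ne2$, we show that every such statistic can be transformed asymptotically into Gaussian white noise data if and only if $\rho_n=o(n^{-a(s)})$, where
$$a(s)=\max\Big\{\frac1{2s},\ \frac5{8s+4}\Big\}.$$
We find the exact order of the worst-case deficiency and an explicit kernel attaining it. For Hölder smoothness $s>1$ and $\rho_n=n^{-a}$ with $a>a(s)$, the limiting variance may also depend on the unknown function. If in addition the log-likelihood is linear in the statistic and the laws satisfy a Lipschitz condition, full asymptotic equivalence follows. No independence is assumed.

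*Mathematics Subject Classifications:* 62B15, 62G20, 60F17

*Key Words:* Deficiency distance, Markov kernel, strong approximation, small distortions, exponential family.

## 1 Introduction

Le Cam (1986, Chapter 11.8) describes how a limit theorem can be turned into a comparison of experiments. An asymptotically normal statistic is distorted by a little noise, so that weak convergence becomes convergence in total variation. Every procedure for the Gaussian experiment can then be applied to the distorted statistic. With finitely many parameters no rate of convergence is needed. In a nonparametric problem a rate is needed, and the question is which one.

The basic nonparametric equivalence theorems are those of Brown and Low (1996) and Nussbaum (1996). Nussbaum, and Grama and Nussbaum (1998), reach the smoothness bound $1/2$ by coupling likelihood processes on independent blocks. For density estimation, Brown, Carter, Low and Zhang (2004) gave explicit kernels, and Ray and Schmidt-Hieber (2018) found the order of the deficiencies for $1/2<s\le1$. All these proofs use the particular structure of the model. Brown (2002) discusses their analogy with strong approximation theorems.

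Closest to our question is the article of Nussbaum and Klemelä (1998). Following Müller (1981), they applied small distortions to the empirical distribution function. From its strong approximation at rate $n^{-1/2}\log n$ they obtained a kernel for $s>3/2$. They suggested that the method might apply wherever a functional central limit theorem holds with a rate.

We prove a general theorem of this kind and show that its rate condition is necessary. At the rate $n^{-1/2}\log n$ the condition is $s>1$. Thus the bound $3/2$ can be lowered to $1$, and no argument which uses only this strong approximation can lower it further. On the other hand, any polynomial rate is enough when $s$ is large.

We need some definitions. Sample spaces are standard Borel, $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $|\cdot|$ is the Euclidean norm.

**Definition 1** For experiments $E=(P_f)$ and $G=(Q_f)$ the *deficiency* is $\delta(E,G)=\inf_K\sup_f\|KP_f-Q_f\|$, where $K$ runs over Markov kernels. We put $\Delta(E,G)=\max\{\delta(E,G),\delta(G,E)\}$.

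Let $v$ be a positive $C^\infty$ function on an open interval $J$, and let $g'=v^{-1/2}$ and $q'=1/v$. Let $\Sigma$ be a set of functions $f:[0,1]\to J$, and write $F(t)=\int_0^tf$. The white noise experiment $G_n$ is
$$dY(t)=g(f(t))\,dt+n^{-1/2}dW(t),\qquad f\in\Sigma .$$

**Definition 2** Let $S$ be a possibly randomised statistic with values in $D[0,1]$ and $S(0)=0$. It has *accuracy* $(\rho,\alpha)$ if for each $f\in\Sigma$ it can be coupled with a Wiener process $W$ so that
$$P\Big(\sup_t\Big|\sqrt n\,\big(S(t)-F(t)\big)-\int_0^t\sqrt{v(f)}\,dW\Big|>\rho\Big)\le\alpha .$$

The coupling may depend on $f$ in any way. Let $D_n(\rho)$ be the supremum of $\delta(E,G_n)$ over all experiments $E$ which have a statistic of accuracy $(\rho,0)$. Put $\bar s=\min\{s,2\}$ and
$$a(s)=\frac1{2s}\quad(s\le2),\qquad a(s)=\frac5{8s+4}\quad(s\ge2).$$

**Theorem 1** *Let $J=\mathbb R$, $v=1$, $g(x)=x$ and $s>0$. Let $\Sigma$ be a centred ball in the Sobolev space $H^s$, or in the Hölder space $C^s$ with $s\ne2$.*

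*(i) For all $n\ge1$ and $\rho>0$, with constants depending only on $\Sigma$,*
$$D_n(\rho)\asymp\min\big\{1,\ \rho\,n^{a(s)}\big\}^{\bar s/(\bar s+1)} .$$
*One kernel, depending only on $n,\rho,s$, achieves the upper bound plus $\alpha$ for every statistic of accuracy $(\rho,\alpha)$.*

*(ii) For every $\kappa>0$ there are processes $V_n$, with laws not depending on $f$ and with $\|V_n-W\|_\infty\le\kappa n^{-a(s)}$, such that the experiments $E_n$ of observing $F+n^{-1/2}V_n$ satisfy $\liminf\delta(E_n,G_n)>0$.*

The lower bounds apply to all kernels, including those designed for the particular experiment.

The conclusion of Theorem 1 has to be one-sided, since an arbitrarily small perturbation can carry additional information about $f$. The next theorem gives the other direction for exponential families.

**Theorem 2** *Let $s>1$, and let $\Sigma$ be a bounded subset of $C^s$ whose elements take values in a fixed compact subinterval of $J$. Suppose that $E_n$ has a statistic $S_n$ of accuracy $(n^{-a},\alpha_n)$, where $a>a(s)$ and $\alpha_n\to0$.*

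*(i) Then $\delta(E_n,G_n)\to0$.*

*(ii) Suppose also that $E_n=(P_{n,q(f)},f\in\Sigma)$, where $P_{n,u}$ is defined for all Lipschitz functions $u:[0,1]\to q(J)$, and that*
$$\log\frac{dP_{n,u}}{dP_{n,\tilde u}}=n\int(u-\tilde u)\,dS_n-c_n(u,\tilde u),\qquad \|P_{n,u}-P_{n,\tilde u}\|\le C\sqrt n\,\|u-\tilde u\|_\infty, \tag{1}$$
*with nonrandom $c_n$. Then $\Delta(E_n,G_n)\to0$.*

**Remark.** For $s\le2$ the exponent $a(s)$ cannot be lowered even under (1); see the end of Section 1.1. For $s>2$ we do not know whether (1) permits a smaller exponent.

Both theorems rest on a finite-dimensional result whose constants do not depend on the dimension. Let $\Theta\subset\mathbb R^N$, let $G=(N(\theta,I),\theta\in\Theta)$, and let $b_1,\dots,b_N>0$. Call a family $E=(P_\theta,\theta\in\Theta)$ on $\mathbb R^N$ *$(b,\alpha)$-close* if for each $\theta$ there is a coupling of $X\sim P_\theta$ and $Y\sim N(\theta,I)$ with
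$$P\Big(\sum_k(X_k-Y_k)^2/b_k^2>1\Big)\le\alpha .$$
For $L>0$ put $\gamma_k=\min\{1,L^2b_k^2\}$ and $\Lambda=\{k:Lb_k\le1\}$. Define the minimax risk
$$r(L)^2=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\sum_{k=1}^N\gamma_k^2(\hat\theta_k-\theta_k)^2,$$
where $\hat\theta$ is based on independent observations $N(\theta_k,4)$, $k\in\Lambda$.

**Theorem 3** *(i) For any $\Theta$ and $L$, every $(b,\alpha)$-close family satisfies*
$$\delta(E,G)\le\alpha+L^{-1}+r(L),$$
*by kernels which do not depend on the family.*

*(ii) If moreover $P_\theta(dx)=\exp\{\theta\cdot x-c(\theta)\}\nu(dx)$ and $Lb_k\le1$ for all $k$, the same bound holds for $\delta(G,E)$.*

*(iii) Suppose that $\Theta$ is compact, that it contains $\prod_k[-|\theta_k|,|\theta_k|]$ whenever it contains $\theta$, and that $\{(\theta_k^2):\theta\in\Theta\}$ is convex. Then some $(b,0)$-close family satisfies*
$$\delta(E,G)\ge c\min\Big\{1,\ \inf_L\big(L^{-1}+r(L)\big)\Big\},$$
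*with an absolute constant $c>0$.*

In Theorem 1 the weights $\gamma_k$ are proportional to the squared frequency. So $r(L)$ measures the difficulty of estimating the second derivative of $f$, which explains the change at $s=2$.

### 1.1 Proof of Theorem 1

Parts (i) and (ii) of Theorem 3 are proved in Section 2. Part (iii) and the following proposition are proved in Section 3. Theorem 2 is proved in Section 4, and Section 5 contains examples.

**Proposition 4** *There is an absolute constant $c>0$ with the following property. Let $0\le m_k\le1$ and $0<\sigma_k\le1$ for $k\le N$, with $\sum m_k^2\sigma_k^4\le1$. Then there are families of densities $(p_{k,\theta},\theta\in\mathbb R)$ such that:*

*(a) $p_{k,\theta}$ can be coupled with $N(\theta,1)$ to within $m_k\sigma_k^3$ almost surely;*

*(b) on $\Theta=\prod[-m_k,m_k]$, the product experiment $E$ satisfies $\delta(E,G)\ge c(\sum m_k^2\sigma_k^4)^{1/2}$;*

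*(c) the $k$-th family is a location family if $\sigma_k\le cm_k^4$.*

We use the wavelet basis $(\psi_k)$ of Section 1.2.

*Upper bound.* Let $x=\rho n^{a(s)}$. We may assume that $x$ is smaller than a fixed constant. Put
$$X_k=\sqrt n\int\psi_k\,dS,\qquad \theta_k=\sqrt n\int\psi_kf .$$
By (7), the laws of $(X_k)_{k\le N}$ are $(b,\alpha)$-close with $b_k=C_0\rho k$. They may depend on $f$ through more than $(\theta_k)_{k\le N}$. This is harmless, because the kernel of Theorem 3(i) does not depend on the family.

Choose
$$L=x^{-\bar s/(\bar s+1)},\qquad N=\lfloor (C_0L\rho)^{-1}\rfloor\asymp n^{a(s)}x^{-1/(\bar s+1)},\qquad d=\lfloor n^{1/(2s+1)}\rfloor .$$
Then $d\le N$, and $\gamma_k\le(k/N)^2$ for $k\le N$. Estimate $\theta_k$ by its observation for $k\le d$ and by zero otherwise. This gives
$$r(L)^2\le CN^{-4}\Big(d^5+\sum_{d<k\le N}k^4\theta_k^2\Big)\le C\big(N^{-4}d^5+nN^{-2s}\big).$$
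Since $d^5\asymp nd^{4-2s}$, the first term dominates for $s\ge2$ and the second for $s\le2$. Hence
$$r(L)+\sqrt n\,N^{-s}\le C\big(n^{a(s)}/N\big)^{\bar s}. \tag{2}$$
For a ball in $C^2$ the same calculation gives (2) with an additional factor $(\log N)^{1/2}$.

Apply the kernel of Theorem 3(i), built from this estimator, to the first $N$ coefficients. Generate the remaining ones as independent $N(0,1)$ variables, which costs at most $C\sqrt nN^{-s}$ by (3). The total error is at most $\alpha+Cx^{\bar s/(\bar s+1)}$.

*Lower bound.* Put $\eta=\min\{1,x\}^{\bar s/(\bar s+1)}$, and let $c_1>0$ be small. Take one wavelet level, with $N$ elements, and apply Proposition 4 with $m_k=m$ and $\sigma_k=\sigma$, where
$$\begin{aligned}
&N\asymp(\sqrt n/\eta)^{1/s}, &&m=c_1\eta N^{-1/2}, &&\sigma=1, &&\text{if } s<2,\\
&N\asymp n^{1/(2s+1)}, &&m=c_1, &&\sigma^2=\eta N^{-1/2}, &&\text{if } s\ge2 .
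\end{aligned}$$
Let $Y$ be the white noise observation. On this level, couple $Y_k=\sqrt n\int\psi_k\,dY$ with $X_k\sim p_{k,\theta_k}$ as in (a), independently over $k$. Let $E$ be the experiment of observing
$$S(t)=Y(t)+n^{-1/2}\sum_k(X_k-Y_k)\int_0^t\psi_k .$$
By (6), in both cases and for small $c_1$,
$$\sqrt n\,\|S-Y\|_\infty\le CN^{-1/2}m\sigma^3\le Cc_1\,\eta^{(\bar s+1)/\bar s}\,n^{-a(s)}\le\rho .$$
Also by (6), $\Sigma$ contains all the functions $n^{-1/2}\sum\theta_k\psi_k$ on this level with $|\theta_k|\le m$. For these functions the coefficients outside the level are independent pure noise. So (b) gives $\delta(E,G_n)\ge c\sqrt N\,m\sigma^2=cc_1\eta$. This proves (i).

For $s\ge2$ we have $m=c_1$ and $\sigma\to0$. Thus (c) applies for large $n$, and (ii) follows.

For $s\le2$, take a level with $N\asymp n^{1/(2s)}$ elements. Put $h=N^{-1/2}\sum\psi_k$ on this level, and $\bar h(t)=\int_0^th$. By (6), $\|\bar h\|_\infty\le C/N$, and $f_1=c_1n^{-1/2}h$ belongs to $\Sigma$. Let $V_n=W+c_1\zeta\bar h$, where $\zeta$ is an independent random sign and $c_1$ is small in terms of $\kappa$.

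For the pair $\{0,f_1\}$, the experiment $G_n$ reduces to $N(0,1)$ and $N(c_1,1)$. The experiment $E_n$ reduces to their convolutions with the law of $c_1\zeta$. The convolution strictly decreases the total variation distance, by an amount which does not depend on $n$. The deficiency is at least half of that amount. □

The same $h$ justifies the Remark. The statistic $S=Y-\bar h\int h\,dY$ satisfies (1) with $v=1$, and $\sqrt n\|S-Y\|_\infty=O_P(n^{-1/(2s)})$ uniformly on $\Sigma$. Its laws under $0$ and $f_1$ coincide, so it is not asymptotically equivalent to $G_n$.

### 1.2 Inequalities for Gaussian Laws and Wavelets

We use the standard bounds
$$\|N(\mu,V)-N(\mu',V)\|\le\tfrac12|V^{-1/2}(\mu-\mu')|,\qquad \|N(0,V)-N(0,I)\|\le C\|V-I\|_{HS}. \tag{3}$$
If $\xi$ is standard normal and independent of $(X,Y)$, the first bound and convexity give
$$\|\mathcal L(X+V^{1/2}\xi)-\mathcal L(Y+V^{1/2}\xi)\|\le E\min\big\{1,\tfrac12|V^{-1/2}(X-Y)|\big\}. \tag{4}$$

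Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$ of Cohen, Daubechies and Vial (1993), of regularity greater than $s+1$, numbered from coarse to fine. Write $h_k=\int h\psi_k$. Then $\|h\|_{H^t}^2\asymp\sum k^{2t}h_k^2$ for $t\in\{1,s\}$, and
$$|h_k|\le Ck^{-s-1/2}\|h\|_{C^s},\qquad \Big\|\sum_{k>N}h_k\psi_k\Big\|_\infty\le CN^{-s}\|h\|_{C^s}. \tag{5}$$
The wavelets of a level have integral zero and supports of bounded overlap. So if $h$ belongs to one level with $N$ elements,
$$\|h\|_{C^s}+\|h\|_{H^s}\le CN^{s+1/2}\max|h_k|,\qquad \sup_t\Big|\int_0^th\Big|\le CN^{-1/2}\max|h_k|. \tag{6}$$

For bounded $e$ with $e(0)=0$, the integral $\int h\,de$ means $h(1)e(1)-\int h'e$. Its absolute value is at most $C\|h\|_{H^1}\|e\|_\infty$. By duality, for $w$ in a bounded subset of $C^1$,
$$\sum_kk^{-2}\Big(\int\psi_kw\,de\Big)^2\le C_0^2\|e\|_\infty^2 . \tag{7}$$

## 2 The Sequence Experiment

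In this section we prove Theorem 3(i) and (ii). Let $\Gamma=\operatorname{diag}(\gamma_k)_{k\le N}$ and $H=\operatorname{diag}(\gamma_k/4)_{k\in\Lambda}$. The distortion will have covariance $H$. We first show how to compensate for it.

### 2.1 Reducing the Variance

The next lemma uses the familiar device of imitating additional observations with the help of an estimator; see Le Cam (1974) and Axelrod et al. (2024).

**Lemma 5** *Let $(V,V')$ be $(I+H,I)$ or $(I,I-H)$, and let $\hat\theta$ be an estimator as in the definition of $r(L)$. There is a kernel which maps $N(\theta_\Lambda,V)$ to within $\frac12E|\Gamma(\hat\theta-\theta)|$ of $N(\theta_\Lambda,V')\otimes N(\theta_{\Lambda^c},I)$, for every $\theta$.*

*Proof.* From $Y\sim N(\theta_\Lambda,V)$ form $Y^\pm=Y\pm V^{1/2}\xi$. These vectors are independent, with law $N(\theta_\Lambda,2V)$. Add independent noise to a copy of $Y^-$ to bring its covariance to $4I$, and compute $\hat\theta$ from the result.

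Put $t_k=(2V'_{kk}/V_{kk}-1)^{1/2}$. Then $0\le1-t_k\le\gamma_k$ and $2t_k^2V_{kk}\ge1$. With fresh standard normal variables $\xi_k'$ define
$$T_k=\hat\theta_k+t_k(Y_k^+-\hat\theta_k)\quad(k\in\Lambda),\qquad T_k=\hat\theta_k+\xi_k'\quad(k\notin\Lambda).$$
Given $(Y^-,\hat\theta)$, the $T_k$ are independent and normal. Their variances are nonrandom and at least one, and their means are within $\gamma_k|\hat\theta_k-\theta_k|$ of $\theta_k$. By (3), replacing these means by $\theta_k$ changes the law of $(Y^-,T)$ by at most $\frac12E|\Gamma(\hat\theta-\theta)|$.

After the replacement, $T$ is independent of $Y^-$, and $(Y_k^-+T_k)/2$ has variance $(1+t_k^2)V_{kk}/2=V'_{kk}$. The kernel outputs $(Y_k^-+T_k)/2$ for $k\in\Lambda$, and $T_k$ otherwise. □

### 2.2 From the Statistic to the Gaussian

Discard the coordinates of $X$ outside $\Lambda$, and add $H^{1/2}\xi$ to the others. For $k\in\Lambda$ we have $H_{kk}^{1/2}=Lb_k/2$. By (4), the result is within $\alpha+L^{-1}$ of $N(\theta_\Lambda,I+H)$. Applying Lemma 5 proves Theorem 3(i). □

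### 2.3 From the Gaussian to the Statistic

Here we use a Gaussian decomposition of Hubbard–Stratonovich type. Define a kernel, not depending on $\theta$, by
$$R(dx\mid y)\ \propto\ \exp\Big\{\tfrac12|x|^2-\tfrac12\big|H^{-1/2}(x-y)\big|^2\Big\}\,\nu(dx).$$
Since $H\le I/4$, the exponent is bounded above by $\theta\cdot x$ plus a constant. So the normalising integral is finite.

Fix $\theta$ and let $X\sim P_\theta$. For the analysis only, introduce
$$\tilde Y=\theta+(I-H)(X-\theta)+\{H(I-H)\}^{1/2}\xi .$$
Write $\varphi_V$ for the density of $N(0,V)$. Then
$$\varphi_I(x-\theta)\,\varphi_{H(I-H)}\big(y-\theta-(I-H)(x-\theta)\big)=\varphi_{I-H}(y-\theta)\,\varphi_H(x-y).$$
The measure $P_\theta(dx)$ is proportional to $\varphi_I(x-\theta)e^{|x|^2/2}\nu(dx)$. The identity therefore shows that the conditional law of $X$ given $\tilde Y=y$ is $R(\cdot\mid y)$. Hence
$$P_\theta=R\,\mathcal L(\tilde Y).$$

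If $X$ were $N(\theta,I)$, then $\tilde Y$ would be $N(\theta,I-H)$. By (4) and closeness,
$$\|\mathcal L(\tilde Y)-N(\theta,I-H)\|\le\alpha+L^{-1}.$$
Thus $R$ maps $N(\theta,I-H)$ to within $\alpha+L^{-1}$ of $P_\theta$. Preceding $R$ by the kernel of Lemma 5 for $(I,I-H)$ proves Theorem 3(ii). □

## 3 Least Favourable Perturbations

In this section we prove Proposition 4 and Theorem 3(iii). We put a ripple of wavelength of order $\sigma$ on the normal density. A kernel can remove the ripple only by moving the observation a distance of order $\sigma$, and this loses information. We construct a decision problem which penalises both leaving the ripple and removing it. All constants in this section are absolute.

### 3.1 One Coordinate

Let $\varphi$ be the standard normal density. Fix an even $C^\infty$ probability density $\chi$ supported in $[-1,1]$. Let $0<m,\sigma\le1$ and $A\ge1/m$, and put $\varepsilon=c_0m\sigma^2$ with $c_0$ small. Define
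$$p_\theta(y)=\varphi(y-\theta)-\varepsilon\sigma\,\frac{\partial}{\partial y}\Big\{\chi(y-\theta)\sin\Big(\frac y\sigma-A\theta\Big)\Big\}. \tag{8}$$
For small $c_0$ this is a positive probability density. Its distribution function agrees with that of $N(\theta,1)$ outside $[\theta-1,\theta+1]$, and differs from it by at most $C\varepsilon\sigma$ inside. So the quantile coupling moves points by at most $C\varepsilon\sigma/\varphi(1)\le m\sigma^3$. For $A=1/\sigma$, (8) is a location family.

**Lemma 6** *There are a prior on $[-m,m]$ and a gain function with values in $[1/4,3/4]$ for which the Bayes gain in $(N(\theta,1))$ exceeds that in $(p_\theta)$ by at least $cm\sigma^2-C(mA)^{-3}$.*

*Proof.* Take the prior $\pi(\theta)=\chi(\theta/m)/m$. Put $\bar\varphi=\varphi*\pi$ and $w=\chi*\pi$. The function $w$ is a probability density on $[-2,2]$, and $w+|w'|\le C$.

Let $\tau(y)$ be the posterior mean in the Gaussian experiment. Then $\tau(0)=0$, and $\tau'$ is the posterior variance. For $|y|\le2$ the posterior density is within a constant factor of the prior density. Hence
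$$cm^2\le\tau'(y)\le m^2,\qquad \bar\varphi(y)\ge c\qquad(|y|\le2). \tag{9}$$

For actions $z\in[-2,2]$ define
$$u(z,\theta)=\frac{2\tau(z)\theta-\tau(z)^2}{m^3}+\cos\Big(\frac z\sigma-A\theta\Big).$$
By (9), $|u|\le9$ for $|\theta|\le m$. Let
$$U_0(y,z)=\int u(z,\theta)\varphi(y-\theta)\pi(\theta)\,d\theta,\qquad U_1(y,z)=\int u(z,\theta)p_\theta(y)\pi(\theta)\,d\theta .$$
The two Bayes gains are $\int\max_zU_i(y,z)\,dy$. For $|y|>2$ we have $U_0=U_1$, so let $|y|\le2$.

Expand the products of trigonometric functions. Every term which still contains $e^{\pm iA\theta}$ or $e^{\pm2iA\theta}$ has a smooth, compactly supported amplitude. The third $\theta$-derivative of this amplitude has $L^1$ norm at most $Cm^{-3}$. Three integrations by parts bound such a term by $C(mA)^{-3}$, uniformly in $y$ and $z$.

Put $B(y)=\bar\varphi(y)\tau(y)^2/m^3$ and $t=(y-z)/\sigma$. Up to errors of size $C(mA)^{-3}$,
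$$U_0(y,z)=B(y)-\bar\varphi(y)\,\frac{(\tau(z)-\tau(y))^2}{m^3},$$
$$U_1(y,z)=U_0(y,z)-\frac\varepsilon2\big\{w(y)\cos t+\sigma w'(y)\sin t\big\}.$$
Taking $z=y$ gives
$$\max_zU_0(y,z)\ge B(y)-C(mA)^{-3}.$$
On the other hand, (9) gives, for all $z$,
$$U_1(y,z)\le B(y)-\frac\varepsilon2w(y)+\varepsilon\Big\{-\frac c{c_0}t^2+C(t^2+|t|)\Big\}+C(mA)^{-3}.$$
The constants $c,C$ in braces do not depend on $c_0$. For small $c_0$, the expression in braces is therefore at most $1/16$ for every real $t$.

Integration over $[-2,2]$ shows that the Bayes gains differ by at least $\varepsilon/4-C(mA)^{-3}$. Finally replace $u$ by $1/2+u/36$. □

### 3.2 Many Coordinates

Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) obtain lower bounds by combining many small decision problems. We need a general form of this argument. Its last step is a case of the tensorisation inequality of Kontorovich (2025), which we prove directly.

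**Lemma 7** *For $k\le N$, consider a Bayesian decision problem with gain $u_k\in[1/4,3/4]$. Suppose that its Bayes gain is $\beta_k$ in $E^k$ and at least $\beta_k+\eta_k$ in $G^k$, where $\eta_k\ge0$ and $|\eta|\le1$. Then, on the product of the parameter spaces,*
$$\delta\Big(\bigotimes E^k,\bigotimes G^k\Big)\ge c|\eta| .$$

*Proof.* Let $h:\{0,1\}^N\to[0,1]$ be nondecreasing. Put $\tilde h(x)=Eh(\zeta)$, where the $\zeta_k$ are independent Bernoulli$(x_k)$ variables. The function $\tilde h$ is multilinear and nondecreasing.

Use the product prior and the gain $\tilde h(u_1,\dots,u_N)$. The posterior is a product, so the posterior gain of an action is $\tilde h$ evaluated at the coordinatewise posterior gains. It is therefore maximised coordinatewise. By independence, the Bayes gain is $\tilde h(\beta)$ in the first experiment and at least $\tilde h(\beta+\eta)$ in the second. Thus
$$\delta\ge\tilde h(\beta+\eta)-\tilde h(\beta).$$

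Let $\ell$ be the likelihood ratio of the Bernoulli product law with means $\beta+\eta$ to that with means $\beta$. It is nondecreasing, so we may take $h=1\{\ell>1\}$. This gives $\delta\ge\frac12E|\ell-1|$, with expectations under $\beta$.

Assume $\eta\neq0$ and put $T=\sum\eta_k(\zeta_k-\beta_k)/|\eta|$. Then
$$E(\ell-1)T=|\eta|,\qquad ET^4\le3,\qquad E(\ell-1)^2\le e^{6|\eta|^2}-1\le C|\eta|^2 .$$
For any $t>0$ we have $|T|\le t+T^2/t$. The Cauchy–Schwarz inequality gives
$$|\eta|\le t\,E|\ell-1|+C'|\eta|/t .$$
Take $t=2C'$. □

### 3.3 The Final Step

To prove Proposition 4, use (8) in each coordinate with $m_k>0$, and the normal family in the others. Choose $A_k$ so large that the gap in Lemma 6 is at least $cm_k\sigma_k^2/2$. If $\sigma_k/m_k^4$ is small enough, $A_k=1/\sigma_k$ is such a choice. This gives (a) and (c), and Lemma 7 gives (b). □

For Theorem 3(iii), let $\delta_*$ be the minimum in its statement, and assume $\delta_*>0$. Put $L=2/\delta_*$, so that $r(L)\ge1/L$.

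We use the hardest rectangle argument of Donoho, Liu and MacGibbon (1990). The risk of a diagonal linear estimator is convex in its coefficients and affine in $(\theta_k^2)$. By the minimax theorem there is $\theta\in\Theta$ with
$$r(L)^2\le\sum_{k\in\Lambda}\gamma_k^2\,\frac{4\theta_k^2}{4+\theta_k^2}+\sum_{k\notin\Lambda}\theta_k^2 .$$
Put $m_k=\min\{1,|\theta_k|\}$. Then $\sum\gamma_k^2m_k^2\ge1/(4L^2)$. This is immediate if $|\theta_k|>1$ for some $k\notin\Lambda$, and otherwise it follows from the display. Decrease the $m_k$ until equality holds.

Apply Proposition 4 with $\sigma_k^2=\gamma_k$. Since $\sigma_k\le Lb_k$,
$$\sum_k(m_k\sigma_k^3)^2/b_k^2\le L^2\sum_k m_k^2\gamma_k^2=1/4 .$$
So the product family is $(b,0)$-close. The box $\prod[-m_k,m_k]$ lies in $\Theta$, and the deficiency is at least $c/(2L)=c\delta_*/4$. □

## 4 The Heteroscedastic Experiment

In this section we prove Theorem 2. All estimates are uniform in the parameters. Write $\rho=n^{-a}$.

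### 4.1 Localisation Without Sample Splitting

Localisation is usually based on an independent part of the sample, and here there need not be one. We use instead an estimator so heavily distorted that it is nearly independent of the data.

Let $N_0=\lceil n^{1/(2s+2)}\rceil$ and $\omega=(N_0/n)^{1/2}\log n$. With independent standard normal $\xi_k$, put
$$\tilde f=\sum_{k\le N_0}\Big(\int\psi_k\,dS_n+\omega\xi_k\Big)\psi_k,\qquad f^\circ=\sum_{k\le N_0}(f_k+\omega\xi_k)\psi_k .$$
By (7), the Euclidean distance between the two coefficient vectors is
$$O_P\big(n^{-1/2}(N_0^{1/2}+\rho N_0)\big)=o_P(\omega).$$
Apply (3) conditionally on the data. It follows that the joint law of the data and $\tilde f$ is within $o(1)$ of the joint law of the data and $f^\circ$. In the latter pair the components are independent.

By (5) and the bounded overlap of the wavelets,
$$\|f^\circ-f\|_\infty=O_P\big(N_0^{-s}+\omega\sqrt{N_0\log n}\big)=o_P(\epsilon_n),\qquad \epsilon_n=n^{-s/(2s+2)}(\log n)^2 .$$
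Since $s>1$, we have $\sqrt n\,\epsilon_n^2\to0$.

Project $\tilde f$ on a finite $n^{-1}$-net of $\Sigma$ in the supremum norm. The same construction works in $G_n$, where one first estimates $g(f)$. It therefore suffices to construct kernels for each fixed $f_0\in\Sigma$, with errors tending to zero uniformly in $f_0$ and in $f\in\Sigma$ with $\|f-f_0\|_\infty\le\epsilon_n$.

### 4.2 Variance Stabilisation

For $s>1$ we have $a(s)<1/2$. Choose $a'$ with $a(s)<a'<\min\{a,1/2\}$, and let $N=\lfloor n^{a'}\rfloor$. Put $w=v(f_0)^{-1/2}$ and, for $k\le N$,
$$X_k=\sqrt n\int\psi_kw\,(dS_n-f_0\,dt),\qquad \theta_k=\sqrt n\int\psi_k\,\big(g(f)-g(f_0)\big).$$
The functions $g(f)-g(f_0)$ lie in a fixed ball of $C^s$, and $\sqrt nN^{-s}\to0$. By (3) and (5), the local white noise experiment is therefore asymptotically equivalent to observing $N(\theta,I_N)$.

By Definition 2 and (7), we can write $X=Y'+e$, where $Y'$ is Gaussian and
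$$P\Big(\sum e_k^2/k^2>C_0^2\rho^2\Big)\le\alpha_n .$$
Taylor's formula gives $g(f)-g(f_0)=w(f-f_0)+O(\epsilon_n^2)$. Hence
$$|EY'-\theta|\le C\sqrt n\,\epsilon_n^2\to0 .$$
The covariance matrix of $Y'$ has entries $\int\psi_j\psi_k\,v(f)/v(f_0)$. It is within $C\epsilon_n$ of $I$ in operator norm, and hence within $C\epsilon_n\sqrt N\to0$ in Hilbert–Schmidt norm.

By (3), $Y'$ can be coupled to agree with a vector $N(\theta,I)$ with probability tending to one. So the laws of $X$ are $(b,o(1))$-close, with $b_k=C_0\rho k$.

Take $L=(C_0\rho N)^{-1}$. Then $L\to\infty$, all $Lb_k\le1$, and $r(L)\to0$ by the calculation giving (2). Theorem 3(i) now proves Theorem 2(i). □

### 4.3 From White Noise to the Data

Assume (1), and put
$$u_\theta=q(f_0)+n^{-1/2}\,w\sum_{k\le N}\theta_k\psi_k .$$
We have $q(f)-q(f_0)=w\,(g(f)-g(f_0))+O(\epsilon_n^2)$. Together with (5), this gives
$$\|u_\theta-q(f)\|_\infty\le C(\epsilon_n^2+N^{-s})=o(n^{-1/2}).$$
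So for large $n$ the function $u_\theta$ takes values in $q(J)$, and $\|P_{n,u_\theta}-P_{n,q(f)}\|\to0$.

By (1), the density of $P_{n,u_\theta}$ with respect to $P_{n,q(f_0)}$ is proportional to $e^{\theta\cdot X}$. Thus $X$ is sufficient for $(P_{n,u_\theta})$. Its laws form an exponential family which is still $(b,o(1))$-close.

Use Theorem 3(ii) to generate $X$ from $N(\theta,I)$ with error $o(1)$. Then generate the data from their conditional law given $X$ under $P_{n,q(f_0)}$. This proves $\delta(G_n,E_n)\to0$, and Theorem 2(ii) follows. □

## 5 Examples

The examples show how the theorems are applied. We do not claim that their smoothness conditions are optimal for the individual models.

### 5.1 Density Estimation

Let $\hat F_n$ be the empirical distribution function of a sample from a density $f$ in a ball of $C^s$, bounded below by a positive constant. Following Nussbaum and Klemelä, put $S_n=(1+n^{-1/2}\xi)\hat F_n$, with $\xi$ independent and standard normal. Their inequality (24), derived from Bretagnolle and Massart (1989), says that $S_n$ has accuracy $(36n^{-1/2}\log n,o(1))$ with $v(x)=x$.

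Theorem 2(i) gives a kernel to white noise with drift $2\sqrt f$ for every $s>1$. If $a(s)<a<1/2$, the kernel built for accuracy $n^{-a}$ still works when $o(n^{1/2-a})$ of the observations are altered arbitrarily.

For $s\le1$ the strong approximation is not enough. The density $1+cn^{-1/2}\sin(2\pi\lfloor\sqrt n\rfloor t)$ has Lipschitz constant at most $2\pi c$, and its distribution function is within $C/n$ of the uniform one. Assign to this parameter the law of a uniform sample. The order of accuracy is unchanged, but two parameters which white noise partly distinguishes have become indistinguishable.

### 5.2 Regression with Unknown Error Law

Let $y_i=f(i/n)+e_i$, with $f$ in a ball of $C^s$. Suppose that, for some $p>2$, the errors can be coupled with a Wiener process so that
$$\max_{k\le n}\Big|\sum_{i\le k}e_i-W(k)\Big|=O_P(n^{1/p}).$$
This holds for centred i.i.d. errors with unit variance and finite $p$-th moment (Komlós, Major and Tusnády, 1976; Major, 1976). Berkes, Liu and Wu (2014) prove it for a class of stationary sequences, normalised to long-run variance one.

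Take $S_n(t)=n^{-1}\sum_{i\le nt}y_i$. Theorem 2(i) applies whenever $a(s)<1/2-1/p$, with a kernel that does not use the error law. For $p=4$ the condition is $s>2$, and for $p=3$ it is $s>13/4$.

### 5.3 An Ising Chain in an Unknown Field

For fixed $\beta$, observe $x\in\{-1,1\}^n$ with probability proportional to
$$\exp\Big\{\beta\sum_{i<n} x_ix_{i+1}+\sum_{i\le n} u(i/n)x_i\Big\}.$$
By the transfer matrix formula, the stationary chain with constant field $u$ has mean $\mu(u)=\sinh u\,(\sinh^2u+e^{-4\beta})^{-1/2}$ and asymptotic variance $\mu'(u)$. Use the parameter $f=\mu(u)$, with $J=(-1,1)$, $q=\mu^{-1}$ and $v=\mu'\circ q$. Let $\Sigma$ be as in Theorem 2. We show that $\Delta(E_n,G_n)\to0$ for $s>2$, using $S_n(t)=n^{-1}\sum_{i\le nt}x_i$.

The spins form a Markov chain with $E(x_i\mid x_{i-1})=\tanh(\beta x_{i-1}+h_i)$, where
$$h_n=u(1),\qquad h_i=u(i/n)+\operatorname{artanh}(\tanh\beta\,\tanh h_{i+1}).$$
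This recursion contracts by the factor $\tanh|\beta|$. The conditional mean is affine in $x_{i-1}$, with a slope $t_i$ satisfying $|t_i|\le\tanh|\beta|$. So covariances decay geometrically for every field, and $\operatorname{Var}(n\int h\,dS_n)\le Cn\|h\|_\infty^2$. Differentiating the law along the segment between two fields gives (1).

Let $\zeta_i=x_i-E(x_i\mid x_1,\dots,x_{i-1})$ and $w_i=\sum_{j=i}^nt_{i+1}\cdots t_j$. Then
$$\sum_{i\le k}(x_i-Ex_i)=\sum_{i\le k}w_i\zeta_i+O(1).$$
The two contractions and the Lipschitz property of $u$ give, for some $\lambda<1$,
$$|Ex_i-f(i/n)|+|Ew_i^2\zeta_i^2-v(f(i/n))|\le C(n^{-1}+\lambda^i+\lambda^{n-i}).$$
The conditional variance of $w_i\zeta_i$ is affine in $x_{i-1}$, with bounded coefficients. The same martingale decomposition and Doob's inequality show that the sums of these variances are within $O_P(\sqrt n)$ of their means, uniformly in $k$.

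Apply the Skorokhod embedding for martingales (Hall and Heyde, 1980, Theorem A.1). Its time increments have these variances as conditional means, and they have bounded second moments. So the embedding times are $n\int_0^{k/n}v(f)+O_P(\sqrt n)$, uniformly in $k$. By the modulus of continuity of $W$, the statistic $S_n$ has accuracy $(n^{-a},o(1))$ for every $a<1/4$. Since $a(s)<1/4$ for $s>2$, Theorem 2(ii) applies.
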